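# The Complexity of Approximating Composite Variable Bounds for Express Shipment Service Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armacost, Barnhart, and Ware (2002) strengthen the linear programming relaxation of express shipment network design by combining aircraft routes into *composites*. We determine how hard it is to approximate the bound given by the full set of composites. We consider routes of at most two legs, with aircraft balance and without plane count or landing limits. Capacities and demands are at most fixed multiples of the smallest capacity. Without ramp transfers, the bound can be computed within a factor $1+\varepsilon$ in time $2^{O(\beta^{1/\varepsilon})}$ times a polynomial, for every $\beta>3^{1/3}$. Unless the Exponential Time Hypothesis fails, no algorithm achieves this for any $\beta<3^{1/3}$, even with one hub and two fleet types. With ramp transfers and six hubs, approximating the bound within some constant factor is NP-hard.

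---

Overnight carriers move packages between gateways and hubs on aircraft that fly at most two legs in each direction. Conventional models of this operation have weak linear programming relaxations. Armacost et al. (2002) replace aircraft and package flow variables by composites, which are groups of aircraft able to carry certain demands in full. They prove that the new relaxation is at least as strong as the conventional one, and they report very small gaps on the UPS network.

Their theory allows composites of every size. Indeed, their equivalence proof puts all pickup aircraft into one composite. Their computations use a restricted set enumerated in advance, and they name column generation as a direction for further work. We ask how closely the full bound can be approached, by column generation or by any other method.

Throughout, we keep the balance constraints, omit the plane count and landing limits, and assume that capacities and demands are at most fixed multiples of the smallest capacity. There are three contributions.

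- **An approximation scheme.** Without ramp transfers, and for any number of hubs and fleet types, we approximate the bound within $1+\varepsilon$ in time $2^{O(\beta^{1/\varepsilon})}\ell^{O(1)}$ for every $\beta>3^{1/3}$. Here $\ell$ is the input length.
- **A matching lower bound.** Under the Exponential Time Hypothesis (ETH), even time $\ell^{O(\beta^{1/\varepsilon})}$ is impossible for $\beta<3^{1/3}$. This holds with one hub, capacities 1 and 2, and demands at most 4. Thus the dependence on $1/\varepsilon$ is doubly exponential, and the threshold for its inner base is exactly $3^{1/3}$.
- **The effect of ramp transfers.** When packages may change aircraft at a gateway, the bound has no polynomial time approximation scheme unless P = NP. This holds with six hubs, with or without the three flow assumptions that Armacost et al. use to limit their composite set.

The first two results concern the unrestricted composite set, without those flow assumptions.

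Section 1 states the model and reviews related work. Section 2 develops the approximation scheme and gives an example that limits enumeration unconditionally. Section 3 turns that example into a lower bound for all algorithms and then treats ramp transfers.

## 1. Background

### 1.1. Overview of the Model

A *commodity* $i\in K$ is a gateway-hub pair on the pickup side or the delivery side. Its demand $b_i>0$ may be divided among aircraft. An *aircraft route* $r\in R$ is a fleet type together with a route of one or two legs to or from a hub. It has capacity $u_r$ and cost $d_r\ge0$, and it may be flown by several aircraft.

Until §3.4 there are no ramp transfers. An aircraft then serves at most two commodities, one for each gateway it visits. We normalize so that
$$1\le u_r\le\rho,\qquad b_i\le\Delta,$$
where $\rho$ and $\Delta$ are fixed positive integers.

The balance constraints $\mathbf{By}=\mathbf 0$ on a vector $\mathbf y$ of aircraft routes require equally many aircraft of each type to start and end at each location. We assume that instances are feasible.

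### 1.2. The Composite Variable Formulation

A *composite* $c$ consists of a vector $\gamma_c\in\mathbb Z_+^R$ and a set $S_c\subseteq K$ of *covered* commodities, whose entire demand these aircraft can carry simultaneously. Its routes are all pickup routes or all delivery routes. Its *size* is its number of aircraft. A single aircraft that covers nothing is an *idle* composite.

The linear programming relaxation is
$$\min\sum_c(\mathbf d'\gamma_c)\,x_c$$
subject to
$$\sum_{c:\,i\in S_c}x_c\ge1\quad(i\in K),\qquad \mathbf B\sum_c\gamma_cx_c=\mathbf 0,\qquad \mathbf x\ge\mathbf 0.$$
Finitely many composites suffice, since surplus aircraft can be listed as idle. We call the optimal value $LP$ the *composite bound*. We write $LP_k$ for the value when only composites of size at most $k$ are allowed. To *approximate the bound within* $1+\varepsilon$ is to return a number in $[LP,(1+\varepsilon)LP]$.

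Our lower bounds use weak duality. Write $p(S)=\sum_{i\in S}p_i$. Prices $p\ge0$ are *valid* for a family of composites if
$$p(S_c)\le\mathbf d'\gamma_c \tag{1}$$
for every member $c$. The relaxation over that family then has value at least $p(K)$.

In every construction we describe only the pickup side. The delivery side is its mirror image, with the same costs and demands. A pickup plan together with its mirror image is balanced. Mirroring doubles both plan costs and price totals, so we report all values per side. The lower bounds also apply to the model with plane count and landing limits, because those limits can be set too high to bind.

### 1.3. Literature Review

Kim et al. (1999) give the conventional formulation. Armacost et al. (2002) introduce the composite formulation, and Armacost et al. (2004) describe its use at UPS. We know of no earlier approximation guarantee or hardness of approximation result for the composite bound.

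The closest analogue concerns Steiner trees. Borchers and Du (1997) show that allowing only full components with at most $k$ terminals loses a worst-case factor of $1+\Theta(1/\log k)$. This yields an approximation scheme for the hypergraphic relaxation, and Goemans et al. (2012) show that solving that relaxation exactly is strongly NP-hard. Our use of shifted cuts and of trees with geometrically decreasing costs follows Borchers and Du. Our lower bound goes further in kind, since it fixes the dependence on $\varepsilon$ for arbitrary algorithms.

Without balance, with equal costs and capacities, and with every pair of gateways allowed on a route, the single-hub integer problem is bin packing with splittable items and two parts per bin. Epstein et al. (2012) give an efficient approximation scheme for it. Forest representations of split demands are standard there and in split delivery routing (Dror and Trudeau 1990). Our algorithm also uses color coding (Alon, Yuster, and Zwick 1995) and approximate dual separation (Karmarkar and Karp 1982). The number $3^{1/3}$ arises as the maximum of $j^{1/j}$ over the positive integers, as in Moon and Moser (1965).

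Marx (2007) combines ETH with short probabilistically checkable proofs to bound the running time of approximation schemes, and we follow that strategy. We amplify the gap with expanders, in the manner of Alon, Feige, Wigderson, and Zuckerman (1995). Our variable gadget resembles those used for graph balancing (Ebenlendr et al. 2014).

## 2. Approximating the Composite Bound

We first split large composites into small ones at little cost, and then optimize over the small ones.

### 2.1. Rooted Loadings

Treat the aircraft of a composite as distinct objects. The ways to load its covered commodities form a transportation polytope, and a vertex of this polytope has acyclic support. At such a vertex, join two commodities when they share an aircraft. The result is a forest, and rooting its trees gives the following structure.

**Definition 1.** In a *rooted loading*, each aircraft is either idle or has one commodity as its *owner* and at most one other as its *rider*. It carries nothing else. Each commodity $v$ rides on at most one aircraft, where it has load $\psi_v>0$. The owner of that aircraft is the *parent* of $v$, and the parent relation forms a forest.

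Each tree of this forest, with the aircraft its members own, is itself a composite. To split a composite, we add copies of its aircraft and move loads until enough commodities stop riding.

### 2.2. Splitting a Composite

For $0<\varepsilon\le1$, define
$$s=\lceil1/\varepsilon\rceil+1,\qquad k(\varepsilon)=\left\lceil108\,\rho\Delta^2s^7\,3^{s/3}\right\rceil .$$

**Proposition 1.** *For every composite $c$ there is a random collection of composites of size at most $k(\varepsilon)$ that together cover $S_c$. The expected total aircraft vector of the collection is at most $(1+\varepsilon)\gamma_c$ in every coordinate.*

**Proof.** Let $m=3s^2$, and start from a rooted loading. We modify it in three steps. The first two are cheap, and they remove the effect of unequal capacities.

*Step 1: Bound the number of aircraft per owner.* Process the commodities from the leaves upward. Suppose $v$ owns more than $\Delta m$ aircraft. Choose one of them uniformly at random, give $v$ exactly $\Delta$ copies of it, and move all of $v$'s demand to the copies. Then $v$ no longer rides. Each aircraft it formerly owned passes to its rider, which becomes a root. If there is no rider, the aircraft becomes idle.

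Each aircraft takes part in at most one random choice and is copied at most $1/m$ times in expectation. Afterward every commodity owns at most $\Delta m+1$ aircraft, and every rider owns at most $\Delta m$.

*Step 2: Break up the heavy rides.* Call a rider $v$ *heavy* if $\psi_v>1$ at the start of this step. Consider the forest of edges from heavy commodities to their parents. List the heavy commodities in a preorder of this forest, and select every $m$th one, with a uniformly random offset.

Each selected commodity receives a copy of the aircraft on which it rides, and moves its riding load there. Each aircraft is copied with probability at most $1/m$, and no commodity owns more than $\Delta m+1$ aircraft.

Now process the unselected heavy commodities from the leaves upward. Each moves as much of its riding load as possible into the room that its heavy children have vacated on its own aircraft. Call a heavy commodity *freed* if it no longer rides.

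Suppose $v$ is heavy and not freed. Let $U_v$ consist of $v$ and all descendants reachable from it through heavy commodities that are not freed. Every member of $U_v$ passed upward all the room it received. The room received by $v$ is therefore the sum of the original riding loads of the freed children of members of $U_v$. This sum is less than $\rho$, and each term exceeds 1. Hence there are at most $\rho-1$ such children.

The set $U_v$ is the subtree of $v$ in the heavy forest with the subtrees of these children removed. It thus occupies at most $\rho$ intervals of the list. It contains no selected commodity, so $|U_v|<\rho m$.

Define *blocks* as the components formed by the rides whose current load exceeds 1. A block consists of its top commodity and subsets of at most $\Delta m+1$ sets $U_v$. It therefore has at most $(\Delta m+1)\rho m$ members, which own at most
$$W=4\rho\Delta^2m^3=108\rho\Delta^2s^6$$
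aircraft.

*Step 3: Cut between blocks.* The blocks form a rooted forest, and the top of a nonroot block rides with some load $\psi\le1$. A copy of *any* aircraft owned in the block suffices to detach the block from its parent. The owner of that aircraft moves $\psi$ from its ride to the copy. Its parent moves $\psi$ from its own ride into the vacated room, and so on up to the top, whose ride is emptied. These moves are possible because rides within a block have load greater than 1.

Label the aircraft of each block by consecutive integers. Start at 0 in a root block, and in any other block start just after the last label of its parent. Choose a residue class modulo $s$ uniformly at random. In each nonroot block that has a label in this class, copy one aircraft with such a label and detach the block. Each aircraft is copied with probability at most $1/s$.

*Size.* Suppose a tree of blocks has at most $t$ aircraft on every downward path. We claim that it has at most $t\,3^{t/3}$ aircraft in all. If its top block owns $j$ aircraft, that block has at most $j$ children. Since $j\le3^{j/3}$ for all integers $j\ge0$, induction on height bounds the total by
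$$j+j(t-j)3^{(t-j)/3}\le j+(t-j)3^{t/3}\le t\,3^{t/3}.$$

In each final tree, the top block has at most $W+1$ aircraft and at most $W$ children. Along a downward path below it, the labels are consecutive and avoid the chosen class. Such a path has at most $s-1$ aircraft. The size of the tree is therefore at most
$$W+1+W(s-1)3^{(s-1)/3}\le Ws\,3^{s/3}\le k(\varepsilon).$$

*Expected use.* Take the final trees and the idle aircraft as the collection. The three steps multiply the expected use of each aircraft route by at most
$$\Big(1+\frac1m\Big)^2\Big(1+\frac1s\Big)\le\Big(1+\frac1{s^2}\Big)\Big(1+\frac1s\Big)\le\frac{s}{s-1}\le1+\varepsilon.\qquad\square$$

**Proposition 2.** *If $k\ge k(\varepsilon)$, then $LP\le LP_k\le(1+\varepsilon)LP$.*

**Proof.** The first inequality is immediate. For the second, take an optimal solution $\mathbf x$ and let $\mathbf y=\sum_c\gamma_cx_c$. Replace each $c$ by $x_c$ times the expectation of its random collection. All commodities remain covered, and the aircraft vector is at most $(1+\varepsilon)\mathbf y$. Add fractional idle aircraft until it equals $(1+\varepsilon)\mathbf y$. This vector is balanced and costs $(1+\varepsilon)LP$. □

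### 2.3. Generating Composites

Enumerating all composites of size $k$ takes time $\ell^{O(k)}$. Approximate pricing removes $k$ from the exponent of $\ell$.

**Proposition 3.** *Let $p\ge0$ be prices, let $\tilde{\mathbf d}\ge\mathbf 0$ be route costs, and let $0<\sigma<1$. In time $2^{O(k)}$ times a polynomial in the input length and $1/\sigma$, one can either*

1. *find a composite $c$ of size at most $k$ with $p(S_c)>\tilde{\mathbf d}'\gamma_c$, or*
2. *conclude that $(1-\sigma)p(S_c)\le\tilde{\mathbf d}'\gamma_c$ for all composites of size at most $k$.*

**Proof.** Suppose some composite $c$ violates the second conclusion. Then so does one tree of its rooted loading. We may thus assume that $c$ is a single tree, with at most $k$ aircraft and $k+1$ commodities.

Try every value for the largest price $P>0$ in $S_c$. Discard commodities of price above $P$ and routes of cost above $(k+1)P$. Round prices down and costs up to multiples of $\sigma P/(2k+1)$. Call price minus cost the *profit*. Rounding lowers the profit of $c$ by at most $\sigma P$, so it stays positive. Trees with at most $k$ aircraft have $O(k^3/\sigma)$ possible rounded profits.

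Color coding supplies $2^{O(k)}\log\ell$ colorings of the commodities with $k+1$ colors, one of which is injective on $S_c$ (Alon, Yuster, and Zwick 1995). For each coloring, consider trees whose commodities have distinct colors and are all carried in full, except possibly the root. Let $F(v,C,j,t)$ be the least uncarried demand of the root among such trees with root $v$, color set $C$, $j$ aircraft, and rounded profit $t$. The profit includes the root's price.

A tree with no aircraft leaves $b_v$ uncarried. Any other tree arises from a smaller one, with remainder $F_1$, by giving $v$ an aircraft on some route $r$ that serves it. This aircraft may take as its rider the root of a second tree, if $r$ serves that root, the colors are disjoint, and the second remainder $F_2$ is at most $u_r$. Put $F_2=0$ if there is no rider. The new remainder is
$$\max\{0,\;F_1-u_r+F_2\}.$$
This is monotone in $F_1$ and $F_2$, so the table can be filled in order of increasing $j\le k$ within the stated time. An entry with value 0 and positive profit gives the required composite. If no such entry is found, the second conclusion holds. □

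**Proposition 4.** *For fixed $\rho$, $\Delta$, and $\beta>3^{1/3}$, the composite bound can be approximated within $1+\varepsilon$ in time $2^{O(\beta^{1/\varepsilon})}\ell^{O(1)}$.*

**Proof.** Choose a constant $\theta>0$ so small that $k=k((1-\theta)\varepsilon)$ is $O(\beta^{1/\varepsilon})$.

The dual of $LP_k$ maximizes $p(K)$ over $p\ge0$ and free multipliers $\pi$. Its constraints are $p(S_c)\le\tilde{\mathbf d}'\gamma_c$, where $\tilde{\mathbf d}=\mathbf d-\mathbf B'\pi$. The idle composites impose $\tilde{\mathbf d}\ge\mathbf 0$.

Given a target $T$, add the constraint $p(K)\ge T$ and run the ellipsoid method (Grötschel et al. 1988). Check $p\ge0$, $\tilde{\mathbf d}\ge\mathbf 0$, and the target directly. Check the other constraints with Proposition 3. If some point passes, then $((1-\sigma)p,\pi)$ is dual feasible, so $LP_k\ge(1-\sigma)T$. Otherwise the method proves the system infeasible, so $LP_k<T$.

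The number $LP_k$ has encoding length polynomial in $\ell$ and $\log k$. Bisection on $T$ therefore determines it within a factor $1+O(\sigma)$. Take $\sigma$ to be a sufficiently small constant multiple of $\theta\varepsilon$, and apply Proposition 2. □

### 2.4. Single-Hub Example

We next show why the base $3^{1/3}$ appears. With one hub, we identify each gateway with its commodity. Suppose capacities are integers and gateway $v$ has demand $a_v+\eta$, where $a_v$ is a nonnegative integer and $\eta>0$.

Arrange the gateways in a rooted forest whose trees each have at most $1/\eta$ members. A *tree plan* starts aircraft of total capacity $a_v$ at each $v$. Exactly one of them stops at each child of $v$, and the others fly directly to the hub. One additional aircraft of capacity 1 flies directly from each root.

A tree plan carries all demand. If the subtree of $v$ has $n_v$ members, put $\eta n_v\le1$ of $v$'s demand on its parent's aircraft, or on the additional aircraft if $v$ is a root. The remaining $a_v-\eta(n_v-1)$ is exactly the room left on the aircraft of capacity $a_v$ that start at $v$.

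The next inequality shows that an additional aircraft is unavoidable.

**Proposition 5.** *Let a composite cover a nonempty set $Q$ of gateways with weights $w_v\ge0$. For each of its aircraft $e$, let $w_e(Q)$ be the largest weight of a member of $Q$ that $e$ visits, or 0 if there is none. Then*
$$\sum_eu_ew_e(Q)\ge\sum_{v\in Q}a_vw_v+\max_{v\in Q}w_v .$$

**Proof.** For $0<\tau\le\max_{v\in Q}w_v$, let $Q_\tau=\{v\in Q:w_v\ge\tau\}$. The total capacity visiting $Q_\tau$ is an integer greater than $\sum_{v\in Q_\tau}a_v$. It is therefore at least that sum plus 1. Integrate over $\tau$. □

**Definition 2.** Given a rooted tree of gateways and a composite, join two covered gateways of the tree if they are parent and child and some aircraft visits both. The resulting components are the *classes*. Each class is a subtree, and its *top* is its member nearest the root.

**Example 1.** Take a complete ternary tree with levels $0,\dots,D-1$. Give each gateway at level $j$ the weight $w_v=3^{-j}$, so that every level has total weight 1. All capacities are 1. All demands are $3+\eta$, where $1/\eta$ is the number of gateways. A route from $v$ to the hub, either direct or through a child of $v$, costs $w_v$. The tree plan costs $3D+1$.

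Fix an integer $t\ge1$. A class $Q$ with at most $q=(3^t-1)/2$ members has weight at most $t\,w_{\mathrm{top}(Q)}$, since the heaviest choice fills $t$ levels. Each aircraft visits at most one class. Summing Proposition 5 over the classes shows that the prices
$$p_v=(3+1/t)\,w_v \tag{2}$$
are valid for all composites whose classes have at most $q$ members.

A composite of size at most $3^t$ covers fewer than $3^{t-1}\le q$ gateways. Thus
$$\frac{LP_{3^t}}{LP}\ge\frac{(3+1/t)D}{3D+1},$$
and the right side tends to $1+1/(3t)$ as $D$ grows. The base in $k(\varepsilon)$ therefore cannot be lowered.

For a small instance, take $D=5$ and $t=2$, which gives 121 gateways. A composite with at most 15 aircraft covers at most four of them. Hence $LP_{15}\ge17.5$, although an integer plan costs 16.

The example also limits every composite set that is fixed before the costs are known.

**Proposition 6.** *Fix an integer $t\ge1$ and $0<\varepsilon<1/(3t)$. For all large $N$ there is a network with $N$ gateways, one hub, unit capacities, and demands at most 4, with the following property. Any family of composites whose relaxation has value at most $(1+\varepsilon)LP$ for every nonnegative cost vector has $\Omega(N^{(3^t+1)/2})$ members.*

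**Proof.** Choose $D$ so that $(3+1/t)D>(1+\varepsilon)(3D+1)$. Let $n$ be the number of gateways in Example 1. Give each of the $N$ gateways demand $3+1/n$, and allow all routes of one or two legs.

Embed the tree of Example 1 by a uniformly random injection, and give the embedded routes their costs from the example. Direct routes from the other gateways cost 0. All remaining routes are *expensive* and cost $4D$. Then $LP\le3D+1$.

Use the prices (2) on the embedded tree and 0 elsewhere. A composite can violate (1) only if it has no expensive route and its two-leg routes connect more than $q$ gateways. For each composite with such a connected set, fix $q+1$ of its gateways in advance. To avoid expensive routes, all of them must lie in the embedded tree. This has probability at most $(n/N)^{q+1}$.

If the family has fewer than $(N/n)^{q+1}$ members, some embedding makes the prices valid for all of them. Its relaxation then has value greater than $(1+\varepsilon)LP$. □

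## 3. Lower Bounds for Arbitrary Algorithms

Example 1 shows that large composites matter, but a dynamic program might still find them quickly. To exclude this, we attach pieces of a satisfiability problem to the leaves of the tree. Small composites can solve the pieces separately, but each must pay for an additional aircraft. A composite that avoids these payments must solve the pieces consistently.

### 3.1. A Restricted Version of Satisfiability

We use three known results.

**(a)** Under ETH, satisfiability of 3CNF formulas with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$ (Impagliazzo et al. 2001).

**(b)** A 3CNF formula with $n_0$ clauses can be transformed in polynomial time into one with at most $n_0(\log n_0)^{O(1)}$ clauses and $O(1)$ occurrences of each variable. Satisfiable formulas remain satisfiable. For unsatisfiable inputs, every assignment violates at least a fixed positive fraction of the new clauses. This follows from Dinur (2007), with the degree reduction of Papadimitriou and Yannakakis (1991).

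**(c)** For some constant $0<\kappa\le1$ and all large $n$, one can construct in polynomial time a simple graph on $n$ vertices, of maximum degree at most 4, in which every vertex set $A$ satisfies
$$|\partial A|\ge\kappa\min\{|A|,\,n-|A|\}.$$
Here $\partial A$ is the set of edges leaving $A$. See, for example, Alon (2021).

**Definition 3.** A *grouped formula* is a CNF formula with at most three literals per clause, in which every variable has two occurrences of one sign and one of the other. Its variables and clauses are called *gates*, and the gates are partitioned into nonempty *groups*. A *claim* of a clause is one of its literal occurrences. A claim of a variable is the set of all its occurrences of one sign. A set of gates is *compatible* if its members can be given pairwise disjoint claims.

**Proposition 7.** *Fix $0<\delta<1$. For large $n_0$, a 3CNF formula with $n_0$ clauses can be transformed in polynomial time into a grouped formula with $n=3^D$ groups, each of $O_\delta(1)$ gates, where $n_0\le n\le n_0(\log n_0)^{O(1)}$. If the input is satisfiable, the set of all gates is compatible. Otherwise every compatible set contains fewer than $\delta n$ whole groups.*

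**Proof.** Apply (b), taking disjoint copies of the result if it has fewer than $n_0$ clauses. List each clause between one and three times so that the number $n$ of clauses is a power of 3. In the unsatisfiable case, every assignment violates at least $\alpha_0n$ clauses, for a constant $\alpha_0>0$.

Put the graph from (c) on the clauses. Adding all neighbors to a set of size at most $n/2$ multiplies its size by at least $1+\kappa/4$. Hence there is a constant $L$, depending on $\delta$, such that any two sets of sizes at least $\delta n$ and $\alpha_0n$ are within distance $L$.

Group $i$ receives the clauses within distance $L$ of clause $i$, written on its own copies of the variables. Whenever two groups have copies of the same variable, add two clauses equating the copies to one of those groups. Each group has bounded size, and each copy has a bounded number of occurrences.

Finally, apply the device of Tovey (1984). Replace each copy having $j$ occurrences by $j$ variables, one per occurrence, and tie them together by a cycle of $j$ implications. Keep these variables and implications in the group of the copy. Every variable now has the required three occurrences.

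If the input is satisfiable, so is the new formula. Let each variable claim its false occurrences, and let each clause claim a true one. These claims are disjoint.

Conversely, take a compatible set of gates. Set each of its variables so that the claimed occurrences are false. Any clause of the set whose variables are also in the set is then satisfied. Thus the whole groups in the set agree on their common variables and satisfy their clauses. If there are $\delta n$ such groups, some assignment satisfies every clause within distance $L$ of $\delta n$ vertices. By the choice of $L$, it violates fewer than $\alpha_0n$ clauses, so the input is satisfiable. □

### 3.2. The Network

Given the grouped formula, form a complete ternary tree with $n=3^D$ leaves, called *heads*. Below the $i$th head, attach a path through the gates of group $i$. Call the last gate on this path its *terminal*. The vertices of the resulting tree are gateways. Outside the tree, add one gateway, called a *token*, for each literal occurrence.

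Let $g_v=2$ for a variable and $g_v=1$ for a clause. Gateway $v$ has demand $a_v+\eta$, where $1/\eta$ is the number of gateways. The integers $a_v$ and the weights $w_v$ are as follows.

| Gateway | $a_v$ | $w_v$ |
|---|---|---|
| Vertex $j\ge1$ levels above the heads | 3 | $3^j$ |
| Head | 1 | 2 |
| Gate | $g_v$ plus its number of children | 2 |
| Token | 0 | 0 |

All demands are at most 4. There is one hub. *Small* aircraft have capacity 1 and *large* aircraft have capacity 2. The routes to the hub are of three kinds.

- *Tree routes.* A small aircraft may fly from a tree gateway through one of its children.
- *Claim routes.* A small aircraft may fly from a clause through any of its tokens. From a variable, a small aircraft may fly through either of its two tokens of equal sign, and a large aircraft may fly through its third token.
- *Direct routes.* A small aircraft may fly directly from the root or from a token.

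A route of capacity $u$ starting at $v$ costs $uw_v$, plus a *toll* of 1 if its last gateway is a gate or a token.

Define the *base price* $p^0_v$ to be $a_vw_v$, plus 1 if $v$ is a gate or a token. Each level above the heads has total base price $3n$. Therefore
$$Z:=p^0(K)=3nD+O_\delta(n). \tag{3}$$

### 3.3. Bounds and Running Time

**Proposition 8.** *If the input formula is satisfiable, then $LP\le Z+n$. Otherwise $LP\ge Z+(2-\delta)n$.*

**Proof.** Suppose first that the formula is satisfiable, and choose disjoint claims for all gates. Fly every tree route once, the direct route from the root once, and each route from a gate through a token it claims once. Serve each unclaimed token directly. This is a tree plan in which claimed tokens are children of their gates and unclaimed tokens are roots. Each gate and token incurs one toll, and the additional aircraft at the root of the ternary tree costs $n$. The total cost is $Z+n$.

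Now suppose the formula is unsatisfiable. Starting from the base prices, add 1 at each terminal and $(1-\delta)n$ at the root. The prices sum to $Z+(2-\delta)n$. We show that they are valid for every composite $c$.

*Paying the base prices.* For a gate or token $v$, let $f_v$ be the number of aircraft of $c$ whose last gateway is $v$. Put
$$X=\sum_v\max\{f_v-1,0\}.$$
The tolls total $X+|\{v:f_v\ge1\}|$. Every covered token has $f_v\ge1$, and so does every covered gate that is not the top of its class.

Each aircraft visits at most one class, and weights do not increase along a route. Summing Proposition 5 over the classes and adding the tolls gives
$$\mathbf d'\gamma_c-p^0(S_c)\;\ge\;X+\sum_Q\Big(w_{\mathrm{top}(Q)}-\mathbf 1[\mathrm{top}(Q)\text{ is a gate}]\Big). \tag{4}$$

*Classes without the root.* The term of such a class in (4) is at least the number of terminals it contains. If its top is $j\ge1$ levels above the heads, the term is $3^j$ and there are at most $3^j$ terminals. If its top is a head or a gate, the term is at least 1 and there is at most one terminal. This proves (1) when the root is not covered.

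*The class of the root.* Its term in (4) is $n$. Let $I$ be the set of groups whose terminals lie in this class. It remains to prove
$$|I|\le\delta n+X, \tag{5}$$
since (5) gives $X+n\ge(1-\delta)n+|I|$.

Assign each token to the group of its variable. Delete from $I$ every group that has a gate or token with $f_v\ge2$. At most $X$ groups are deleted.

Let $v$ be a gate of a remaining group. The whole path of this group lies in the root's class. Exactly one aircraft therefore reaches $v$ from its parent, and exactly one goes from $v$ to its child, if it has one. Since $v$ is covered, the total capacity visiting it is at least $a_v+1$. The claim routes flown from $v$ thus have total capacity at least $g_v$.

A remaining clause consequently visits one of its tokens. A remaining variable visits no token twice, so it uses its large route or both of its small routes. In each case the visited tokens contain a claim. Two of these claims can intersect only at a token visited by both its variable and its clause. Such a token is the last gateway of at least two aircraft, so the variable's group would have been deleted.

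The gates of the remaining groups are therefore compatible. By Proposition 7, fewer than $\delta n$ groups remain, which proves (5). □

Combining the algorithm with this reduction gives our main result.

**Proposition 9.** *Consider the model of §§1.1–1.2, without ramp transfers, for fixed $\rho\ge2$ and $\Delta\ge4$.*

1. *For every $\beta>3^{1/3}$, the composite bound can be approximated within $1+\varepsilon$ in time $2^{O(\beta^{1/\varepsilon})}\ell^{O(1)}$.*
2. *Unless ETH fails, for no $1<\beta<3^{1/3}$ is there an algorithm that, given an instance and $\varepsilon$, does so in time $\ell^{O(\beta^{1/\varepsilon})}$. This holds even with one hub and two fleet types.*

**Proof.** The first part is Proposition 4. For the second, increase $\beta$ slightly if necessary, so that $\beta=3^{(1-3\delta)/3}$ for a rational $0<\delta<1/3$. Given a formula with $n_0$ clauses, build the network of §3.2 and set
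$$\varepsilon=\frac{1-2\delta}{3D}.$$
By (3), for large $n_0$,
$$(1+\varepsilon)(Z+n)=Z+(2-2\delta)n+O_\delta(n/D)<Z+(2-\delta)n.$$
By Proposition 8, an approximation within $1+\varepsilon$ decides satisfiability.

We have $\beta^{1/\varepsilon}=n^\mu$, where $\mu=(1-3\delta)/(1-2\delta)<1$. The length $\ell$ is polynomial in $n$, and $n\le n_0(\log n_0)^{O(1)}$. The total time is thus $2^{O(n^\mu\log n)}=2^{o(n_0)}$, contrary to (a). □

The reduction runs in polynomial time and has $N=\Theta(n)$ gateways. It therefore also shows that, for every constant $0<\xi<1/3$, approximating the composite bound within $1+\xi/\log_3N$ is NP-hard.

### 3.4. Ramp Transfers

A *ramp transfer* moves packages between aircraft at an intermediate gateway, with capacity enforced on each leg. Armacost et al. (2002) limit the resulting composites by three flow assumptions:

1. A two-leg route carries all of at least one of its own two demands.
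2. A transferred demand is not split.
3. A gateway appears only on routes of hubs with which it has demand.

With transfers, the aircraft of a composite need not be linked in a forest. We can replace the ternary tree by an expander, which removes the factor $D$ from the total cost.

**Proposition 10.** *There is a constant $\varepsilon_0>0$ such that, when ramp transfers are allowed, approximating the composite bound within $1+\varepsilon_0$ is NP-hard. This holds with six hubs, capacities 1 and 2, and demands at most 6, whether or not the three flow assumptions are imposed.*

**Proof.** Apply Proposition 7 with $\delta=1/2$, and let $V$ be the set of gates. In the unsatisfiable case, a compatible set misses a gate from at least half the groups. Its size is then at most $(1-\alpha)|V|$ for a constant $0<\alpha<1$.

*Construction.* Put the graph $G$ from (c) on $V$. By the constructive form of Vizing's theorem (Misra and Gries 1992), we can color its edges properly with colors $\chi(e)\in\{1,\dots,5\}$. The hubs are $0,1,\dots,5$.

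Keep the gates, tokens, claim routes, and direct token routes of §3.2, with their costs, and let these routes end at hub 0. Add a gateway for each edge $e$ of $G$. For each end $v$ of $e$, add a transfer gateway $j=j(v,e)$ and two routes for small aircraft,
$$v\to j\to0\qquad\text{and}\qquad e\to j\to\chi(e),$$
each of cost 3.

Call the gates and the edge gateways *sources*. Set $a_v=g_v+\deg_G(v)\le6$ for a gate and $a_e=2$ for an edge gateway. There are three kinds of commodities.

- Each source $z$ has demand $a_z-1/2$ to the hub at which its routes end.
- The *local* commodities, of demand $1/24$, go from each token to hub 0, and from each $j(v,e)$ to hubs 0 and $\chi(e)$.
- For each end $v$ of each edge $e$, a *link* commodity of demand $1/24$ goes from $v$ to hub $\chi(e)$.

Since the coloring is proper, a link can travel only by a transfer at $j(v,e)$. It needs both routes through that gateway. View the links as the edges of a graph $G'$ on the sources. Then $G'$ is $G$ with every edge subdivided.

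*The satisfiable case.* Fly every route through a transfer gateway once, and serve the tokens as in Proposition 8. Each source $z$ starts aircraft of total capacity $a_z$. Spreading its demand in proportion to capacity leaves at least $1/12$ free on every aircraft. This suffices for the local and link commodities, since at most two of them use any leg. The plan satisfies all three flow assumptions and costs
$$Z'=2\sum_za_z+(\text{number of local commodities})=O(|V|).$$

*The unsatisfiable case.* Let $\theta=\kappa\alpha/4$. Give price 1 to every local and link commodity. Give the demand of source $z$ the price $2a_z-\deg_{G'}(z)/2$, plus $\theta$ if $z$ is a gate. These prices are nonnegative and sum to $Z'+\theta|V|$.

Consider any composite. Let $A'$ be the set of sources whose demands $a_z-1/2$ it covers, and let $A=A'\cap V$. Write $E(A')$ for the set of links with both ends in $A'$.

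The last leg of each aircraft corresponds to one local commodity. Let $f_i$ count the aircraft corresponding to local commodity $i$, and put $X=\sum_i\max\{f_i-1,0\}$. The cost of the composite is its number of aircraft plus twice the capacity starting at sources. We bound these terms as follows.

- The number of aircraft is at least $X$ plus the number of covered local commodities.
- Each $z\in A'$ starts capacity at least $a_z$.
- Each covered link outside $E(A')$ needs an aircraft starting at a source outside $A'$. These aircraft are distinct for distinct links.

Also $\sum_{z\in A'}\deg_{G'}(z)/2=|E(A')|+|\partial A'|/2$, and the boundary of $A'$ in $G'$ is at least as large as that of $A$ in $G$. The cost of the composite minus its price is therefore at least
$$X+\tfrac12|\partial A|-\theta|A|. \tag{6}$$

Delete from $A$ each variable that has a token visited at least twice. Also delete each gate that flies a route through a transfer gateway at least twice. At most $X$ gates are deleted. Each remaining gate $v$ starts capacity at least $a_v-\deg_G(v)=g_v$ on claim routes. As in Proposition 8, the remaining gates are compatible. Thus
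$$X\ge|A|-(1-\alpha)|V|.$$

If $|A|\ge(1-\alpha/2)|V|$, then $X\ge\alpha|V|/2\ge\theta|A|$. Otherwise $\min\{|A|,|V|-|A|\}\ge\alpha|A|/2$, and expansion gives $|\partial A|/2\ge\theta|A|$. In both cases (6) is nonnegative, so the prices are valid.

The bound is thus at most $Z'$ in the satisfiable case and at least $Z'+\theta|V|$ otherwise. Since $Z'=O(|V|)$, the result follows. □

## 4. Conclusions

In the model studied here, the composite bound without ramp transfers can be approximated to any fixed accuracy in polynomial time. The number of aircraft needed per composite grows as $3^{1/(3\varepsilon)}$, up to factors polynomial in $1/\varepsilon$. Under ETH, no pricing method or reformulation can lower the corresponding base in the running time. With ramp transfers, some fixed accuracy is already out of reach unless P = NP.

These are worst-case results, and they do not conflict with the small gaps observed at UPS. Our tree instances have route costs on many scales. They also use aircraft that carry parts of two split demands, which the first flow assumption forbids. It remains open whether the lower bound in Proposition 9 holds with a single fleet type, and whether Proposition 10 holds with two hubs.
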